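# Removing the Bias of an Adjoint Mismatch from the Primal-Dual Douglas-Rachford Method in Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomographic software often supplies a projector $A$ and a backprojector $V^*\neq A^*$. Primal-dual methods then converge, if at all, to a point that is in general biased. We show that the same two routines suffice to remove the bias. We consider $N\times N$ images, $p\le 2N$ separated parallel-beam views, a linearly interpolating backprojector, and an unknown projector with bounded entries supported near the rays. One projection of random signs and one backprojection give an unbiased estimate of $A^*y$ with variance $O(N/p)\|V\|^2\|y\|^2$. With this estimate, a corrected primal-dual Douglas-Rachford method converges almost surely to a saddle point of the original convex problem whenever one exists. It needs neither strong convexity nor a small mismatch, and it stores a fixed number of images and sinograms. For Lipschitz data terms, a variant reaches a normalized expected error $O(\sqrt{N/(pK)})$ with $K$ operator calls. This bound is independent of the resolution when $p$ is proportional to $N$. For $N\ge70$ and $N/p\le K\le N/6$, it is optimal among all randomized algorithms. The upper bounds extend to fan-beam and cone-beam scans with a logarithmic loss.

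## 1 Motivation

Variational reconstruction methods ask for a minimizer of
$$P(x)=G(x)+F(Ax), \tag{1}$$
where $A:X\to Y$ is linear and $F,G$ are proper, convex and lower semicontinuous. Primal-dual methods, among them the Douglas-Rachford method of O'Connor and Vandenberghe [17], search for a saddle point, that is, a solution of
$$0\in\partial G(x)+A^*y,\qquad 0\in\partial F^*(y)-Ax. \tag{2}$$
In tomography $A$ is too large to be stored, and the available backprojector $V^*$ is often a different discretization than $A^*$.

Naldi and Schneppe [16] studied the Douglas-Rachford method with $V^*$ in place of $A^*$. They assume that $G$ and $F^*$ are strongly convex with $\gamma_G\gamma_{F^*}>\frac14\|A-V\|^2$. The iterates then converge to a point $(\hat x,\hat y)$ whose distance from the minimizer $x^*$ satisfies
$$\|\hat x-x^*\|\le\gamma_G^{-1}\|(A-V)^*\hat y\|. \tag{3}$$
They ask whether strong convexity can be dropped, and they show that the unchanged iteration may diverge without it. Other algorithms are treated in [4, 9, 12, 13, 18]. In these works too, the limit generally solves a perturbed problem.

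We want to solve the original problem. Adjoint-free methods such as random descent [14] do so for least squares. For general matrices, however, solving without the adjoint takes about as many forward evaluations as there are unknowns [8, 11]. We avoid this cost by using the backprojector only for the information of *which rays pass near which pixels*. This information is exact even when the weights are wrong.

**Setting (P).** Let $N\ge2$, and let $J$ be an $N\times N$ grid of unit spacing centered at the origin. There are $1\le p\le2N$ views, given by unit vectors $\theta$ whose angles modulo $\pi$ are at least $1/p$ apart. The ray $i=(\theta,l)$, with $l\in\{-N,\dots,N\}$, is the line $\langle\cdot,\theta\rangle=l$. The backprojector interpolates linearly:
$$V_{(\theta,l),j}=\max\{1-|l-\langle j,\theta\rangle|,\,0\},\qquad j\in J.$$
About the projector we know only that, for a fixed integer $\rho\ge1$,
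$$|A_{(\theta,l),j}|\le1,\qquad A_{(\theta,l),j}=0\quad\text{if }|l-\langle j,\theta\rangle|>\rho .$$
A *call* is one evaluation of $A$ or $V^*$.

Testing with a constant sinogram gives $\|V\|^2\ge pN/3$. The rows of $A$ have $O(\rho N)$ nonzero entries and the columns have $O(\rho p)$. Hence the Schur test gives $\|A\|^2,\|V\|^2=O(\rho^2pN)$.

**Example 1.1.** The strip projector, whose entries are intersection areas, satisfies (P) with $\rho=2$. So does the line projector after division by $\sqrt2$. All entries may also be multiplied by unknown attenuation factors in $[0,1]$. Thus $\|A-V\|$ can be as large as $\|V\|$.

**Example 1.2.** Let $s$ be an image of independent uniform signs. The usual adjoint-free estimate $\langle As,y\rangle s$ has mean $A^*y$ and variance $(N^2-1)\|A^*y\|^2$. Its relative variance grows like the number of pixels.

Our estimate is
$$Zy=s\odot V^*H\,(y\odot As), \tag{4}$$
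where $\odot$ is the entrywise product. The operator $H$ convolves each view, extended by zero, with the filter
$$h_l=1\quad(|l|\le\rho),\qquad h_l=-\tfrac12\quad(\rho<|l|\le3\rho+1),\qquad h_l=0\quad\text{otherwise}. \tag{5}$$

**Theorem 1.3.** *Assume (P). There are a constant $C$, depending only on $\rho$, and an absolute constant $c>0$ with the following properties.*

*(a) For all $y$ we have $\mathbb E Zy=A^*y$ and $\mathbb E\|Zy-A^*y\|^2\le CN^2\|y\|^2$.*

*(b) If (2) has a solution, the corrected Douglas-Rachford method of Section 3, with a suitable constant step size, converges almost surely to a solution of (2). It uses at most $CN$ initial calls and at most $C$ calls per iteration in expectation.*

*(c) Let $F$ be $R$-Lipschitz and $K\ge4$. If $P$ has a minimizer of norm at most $D$, then $K$ calls suffice to compute $x$ with*
$$\mathbb E P(x)-\min P\le C\,\frac{DRN}{\sqrt K}.$$
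*If $G$ is $\gamma$-strongly convex and its minimizer is known, then $K$ calls suffice to compute $x$ with*
$$\big(\mathbb E\|x-x^*\|^2\big)^{1/2}\le C\,\frac{RN}{\gamma\sqrt K}.$$

*(d) Let $N\ge70$ and $N/p\le K\le N/6$. No randomized algorithm with $K$ evaluations of $A$ can guarantee either bound in (c) with $c$ in place of $C$. This holds even if it knows $F$, $G$ and $V$ completely and $\frac12V\le A\le V$ entrywise.*

*The methods in (b) and (c) use proximal steps for $G$ and $F^*$ and store a fixed number of images and sinograms.*

We have $N/\sqrt K\le\|V\|\sqrt{3N/(pK)}$. An objective error $\varepsilon\|V\|DR$ therefore costs $O((N/p)\,\varepsilon^{-2})$ calls. Up to a constant, $N/p$ is the ratio of unknowns to measurements. In comparison with (3), the fixed quantity $\|A-V\|$ is replaced by $CN/\sqrt K$.

Several ingredients are known. Formula (4) is an instance of the stochastic diagonal estimator [3]. The closest idea we know is due to Deliot, Heitz and Belcour [7]. In rendering, they restrict the gradient estimate of each parameter to the outputs it affects, and they rely on each output depending on few parameters. A ray, in contrast, depends on about $N$ pixels. It is also known that $O(N)$ products determine a matrix with known support and $O(N)$ entries per row [2], but this recovers the matrix that we cannot store. Our contributions are the realization of the estimate by the mismatched backprojector, the variance bounds, the resulting method and the matching lower bound.

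Section 2 analyzes the estimate, also for other scan geometries. Section 3 introduces the corrected method and proves its convergence. Section 4 proves the lower bound, and Section 5 concludes.

**Notation.** All spaces are finite-dimensional and Euclidean. There are $n=|J|$ pixels and $m$ rays, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The constant $C$ may change from line to line. It never depends on $N$, $p$, $K$, $F$ or $G$.

## 2 Adjoint Estimates from a Mismatched Pair

### 2.1 Unbiasedness

We call a matrix $W$ a *window* for $A$ if $W_{ij}=1$ whenever $A_{ij}\ne0$. Its other entries are free, and we will use this freedom to reduce the variance.

**Lemma 2.1.** *Let $W$ be a window for $A$. Put $M_y=W^*\operatorname{Diag}(y)A$ and $Zy=s\odot M_ys$, where $s$ has independent uniform signs. Then $\mathbb EZy=A^*y$ and*
$$\mathbb E\|Zy-A^*y\|^2\le\|M_y\|_{\mathrm F}^2\le\|W\|^2\Big(\max_i\sum_jA_{ij}^2\Big)\|y\|^2 .$$

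*Proof.* The diagonal of $M_y$ is the exact adjoint applied to $y$:
$$(M_y)_{jj}=\sum_iW_{ij}y_iA_{ij}=(A^*y)_j .$$
Hence $(Zy-A^*y)_j=\sum_{j'\ne j}(M_y)_{jj'}s_js_{j'}$. For fixed $j$, the products $s_js_{j'}$ are centered and orthonormal. This gives the mean and the first inequality. The second follows from $\|M_y\|_{\mathrm F}\le\|W\|\,\|\operatorname{Diag}(y)A\|_{\mathrm F}$. ∎

In Setting (P) we take $W=HV$, so that $W^*=V^*H$. Let $\varphi$ be the piecewise linear interpolant of the filter (5). Since $|\langle j,\theta\rangle|<N$, both bins next to $\langle j,\theta\rangle$ lie on the detector. Therefore
$$W_{(\theta,l),j}=\varphi(l-\langle j,\theta\rangle). \tag{6}$$
As $\varphi=1$ on $[-\rho,\rho]$, this is a window for every admissible $A$, and the estimate of Lemma 2.1 is (4).

### 2.2 Variance Estimates

A nonnegative window for $V$ dominates $V$ entrywise, so its squared norm is at least $pN/3$. The filter (5) has sum zero, and this removes the factor $p$.

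**Theorem 2.2.** *In Setting (P), the window (6) satisfies $\|W\|^2\le CN$, where $C$ depends only on $\rho$.*

*Proof.* *Step 1: passage to the Fourier domain.* For an image $x$ put $\hat x(\xi)=\sum_jx_je^{-\mathrm i\langle j,\xi\rangle}$. Then $(Wx)_{\theta,l}=f_\theta(l)$, where
$$f_\theta(t)=\sum_jx_j\varphi(t-\langle j,\theta\rangle),\qquad \hat f_\theta(\omega)=\hat\varphi(\omega)\,\hat x(\omega\theta).$$
Since $\sum_lh_l=0$, we have
$$|\hat\varphi(\omega)|=\Big|\sum_lh_le^{-\mathrm il\omega}\Big|\,\frac{\sin^2(\omega/2)}{(\omega/2)^2}\le C\min\{|\omega|,\omega^{-2}\}.$$
In particular $\hat f_\theta$ is integrable. Fourier inversion and Parseval's identity give
$$\sum_{l\in\mathbb Z}|f_\theta(l)|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_{k\in\mathbb Z}\hat f_\theta(\omega+2\pi k)\Big|^2d\omega\le C\int_{\mathbb R}(1+|\omega|)^{3/2}|\hat f_\theta(\omega)|^2\,d\omega .$$
The last step is the Cauchy-Schwarz inequality with the summable weights $(1+|\omega+2\pi k|)^{-3/2}$. Summing over the views, we obtain
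$$\|Wx\|^2\le C\int_{\mathbb R^2}|\hat x|^2\,d\mu,\qquad \mu(E):=\sum_\theta\int_{\mathbb R}\min\{\omega^2,|\omega|^{-5/2}\}\,\mathbf 1_E(\omega\theta)\,d\omega. \tag{7}$$

*Step 2: the mass of small discs.* Let $B$ be a disc of radius $1/N$ whose center has norm $r$. We claim that
$$\mu(B)\le CN^{-1}(1+r)^{-5/2}. \tag{8}$$
Each line $\mathbb R\theta$ meets $B$ in a segment of length at most $2/N$. If $r\le2/N$, then $\mu(B)\le p\,(2/N)(3/N)^2\le36/N^2$, which implies (8).

If $r>2/N$, a line that meets $B$ makes an angle of at most $2/(Nr)$ with the direction of the center. By the separation of the views, there are at most $1+4p/(Nr)\le1+8/r$ such lines. On each segment we have $r/2\le|\omega|\le3r/2$. Thus
$$\mu(B)\le CN^{-1}(1+8/r)\min\{r^2,r^{-5/2}\},$$
and (8) follows again.

*Step 3: summation.* We follow Gallagher's proof of the large sieve [10]. Divide $[0,2\pi)^2$ into squares $Q$ of side $\epsilon=\pi/(4N)$. Each of them lies in a disc of radius $1/N$. Since $5/2>2$, we can sum (8) over lattice translates and obtain
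$$\mu(Q+2\pi\mathbb Z^2)\le C/N.$$
We have $|\hat x|=|T|$ for a trigonometric polynomial $T$ with coefficients $x_j$ and frequencies in $\{0,\dots,N-1\}^2$. On an interval of length $\epsilon$, every smooth $f$ satisfies $\sup|f|^2\le2\epsilon^{-1}\int|f|^2+2\epsilon\int|f'|^2$. Applying this in both variables gives
$$\sup_Q|T|^2\le4\epsilon^{-2}\sum_{\alpha\in\{0,1\}^2}\epsilon^{2|\alpha|}\int_Q|\partial^\alpha T|^2 .$$
As $\epsilon N<1$, Parseval's identity yields $\sum_Q\sup_Q|T|^2\le CN^2\|x\|^2$. By periodicity, the integral in (7) is at most $CN^{-1}\cdot N^2\|x\|^2$. ∎

Each row of $A$ has at most $(2\sqrt2\rho+1)N$ nonzero entries. Lemma 2.1 and Theorem 2.2 therefore prove Theorem 1.3(a).

We turn to general geometries. Let $J$ be a translate of $\{0,\dots,N-1\}^d$, and let the rays be lines $\ell_i\subset\mathbb R^d$. We say that a window has *width* $\varrho$ if $|W_{ij}|\le1$ and its $i$-th row is supported in the tube
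$$T_i=\{j\in J:\operatorname{dist}(j,\ell_i)\le\varrho\}.$$
The $i$-th row of $A$ is then supported in $T_i$ as well. The window (6) has width $3\rho+2$. The next proof counts overlaps of tubes, in the spirit of Córdoba [5].

**Proposition 2.3.** *Let $|A_{ij}|\le1$, and let $W$ be a window of width $\varrho$. Suppose that*
$$\#\{i:\ j,j'\in T_i\}\le\kappa\Big(1+\frac p{1+\|j-j'\|}\Big)\qquad\text{for all }j,j'\in J. \tag{9}$$
*Then $\mathbb E\|Zy-A^*y\|^2\le C\kappa N(N+p\log N)\|y\|^2$, where $C$ depends only on $d$ and $\varrho$.*

*Proof.* We have
$$\|M_y\|_{\mathrm F}^2=\sum_{i,i'}y_iy_{i'}(WW^*)_{ii'}(AA^*)_{ii'}\le\|y\|^2\max_i\sum_{i'}|T_i\cap T_{i'}|^2 .$$
The last sum equals $\sum_{j,j'\in T_i}\#\{i':j,j'\in T_{i'}\}$. For fixed $j\in T_i$ and each integer $t\ge0$, at most $C$ points $j'\in T_i$ satisfy $t\le\|j-j'\|<t+1$. In particular $|T_i|\le CN$. By (9), the sum is at most $C\kappa N\sum_{0\le t\le\sqrt dN}\big(1+p/(1+t)\big)$, which gives the claim. ∎

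**Example 2.4 (fan beam and cone beam).** Place $p$ equispaced sources on a circle of radius $r\ge\sqrt dN$ around the center of the image. Assume that, inside the image, the ray spacing of each view is comparable to the pixel size. Let $V^*$ interpolate at the projected position of each pixel, using nonnegative weights of sum one on the detector cells within distance one. Let $|A_{ij}|\le1$, and let $A_{ij}$ vanish unless cell $i$ is within $\rho$ cells of that position. If $H$ sums over all cells within distance $\rho+1$, then $W=HV$ is a window of bounded width.

To verify (9), note that each view contributes at most $C$ tubes through a given pixel. Suppose a ray passes within $\varrho$ of two pixels at distance $t\ge1$. Then its source lies within $Cr/t$ of the line through these pixels. That line passes within $r/2$ of the center, so it crosses the sphere of radius $r$ transversally. The source thus lies within $Cr/t$ of one of the two crossing points. At most $C(1+p/t)$ sources do so.

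### 2.3 Exact Evaluation

A window also allows us to apply $A^*$ exactly without storing $A$. We use structured probes as in Curtis, Powell and Reid [6], after sorting the rays by direction.

**Proposition 2.5.** *If $W$ is a window of width $\varrho$, then $A^*y$ can be computed with at most $CN$ evaluations of $A$ and $W^*$ and with $O(m+n)$ memory. Here $C$ depends only on $d$ and $\varrho$.*

*Proof.* Assign each ray to an axis $a\in\{1,\dots,d\}$ along which its unit direction has a component of modulus at least $1/\sqrt d$. Split $y=\sum_ay^a$ accordingly, and put $b=\lfloor2\varrho\sqrt d\rfloor+1$.

For fixed $a$, divide $J$ into at most $Nb^{d-1}$ sets $S$ by prescribing the $a$-th grid index and the residues modulo $b$ of the other indices. Let the ray $i$ be assigned to $a$. In a hyperplane orthogonal to this axis, all points of $T_i$ lie within $\varrho\sqrt d$ of the point where $\ell_i$ crosses the hyperplane. Hence $|T_i\cap S|\le1$. For $j\in S$ it follows that
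$$\big(W^*(y^a\odot A\mathbf 1_S)\big)_j=\sum_i\sum_{j'\in S}W_{ij}\,y_i^a\,A_{ij'}=(A^*y^a)_j .$$
We accumulate these values over all $a$ and $S$. ∎

## 3 The Corrected Primal-Dual Douglas-Rachford Method

In this section $A:X\to Y$ is any linear operator. We assume that $Z_1,Z_2,\dots$ are independent random linear maps with
$$\mathbb EZ_ky=A^*y,\qquad \mathbb E\|Z_ky-A^*y\|^2\le\sigma^2\|y\|^2\qquad\text{for all }y. \tag{10}$$
Put $\Phi(x,y)=G(x)+F^*(y)$ and $\mathcal B(x,y)=(A^*y,-Ax)$. The operator $\mathcal B$ is skew, and (2) reads $-\mathcal Bu\in\partial\Phi(u)$.

We keep a mismatched operator $U^*$ in the linear system and correct only the right-hand side. Choose $\tau>0$, $\lambda\in[0,\frac12]$ and $z^1=\bar z^1\in X\times Y$, and set $b^0=0$. For $k\ge1$ the iteration is
$$
\begin{aligned}
\hat z^k&=(1-\lambda)z^k+\lambda\bar z^k,\\
u^k=(x^k,y^k)&=\operatorname{prox}_{\tau\Phi}(\hat z^k),\\
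\tilde y^k&=y^k+b^{k-1},\\
g^k&=A^*\bar y^k+Z_k(\tilde y^k-\bar y^k),\\
t^k=(v^k,w^k)&=\begin{bmatrix}I&\tau U^*\\-\tau A&I\end{bmatrix}^{-1}\Big(2u^k-\hat z^k-\tau\,(g^k-U^*\tilde y^k,\,0)\Big),\\
b^k&=w^k-y^k,\\
z^{k+1}&=\hat z^k+t^k-u^k.
\end{aligned}\tag{11}
$$
There are two variants.

- If $\lambda=0$, we set $\bar y^k=0$ and $\bar z^k=z^1$. No exact adjoint is needed.
- If $\lambda>0$, then $\bar y^k$ is the second component of $\operatorname{prox}_{\tau\Phi}(\bar z^k)$. Independently of everything else, we set $\bar z^{k+1}=z^{k+1}$ with probability $\lambda$, and $\bar z^{k+1}=\bar z^k$ otherwise. The vector $A^*\bar y^k$ is recomputed only after such an update, in tomography by Proposition 2.5.

For $U=V$ the linear system is the one in [16]. For $U=0$ it is triangular and is solved by one evaluation of $A$. The term $b^{k-1}$ is a reflection in the manner of Malitsky and Tam [15]. The random anchor $\bar z^k$ follows Alacaoglu and Malitsky [1].

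Throughout we assume
$$\tau\|A-U\|\le\tfrac1{16}. \tag{12}$$
The matrix in (11) then has a positive definite symmetric part and is invertible.

### 3.1 The Basic Inequality

We write
$$r_k=\|t^k-u^k\|,\quad \Delta_k=\|z^k-\bar z^k\|,\quad \xi^k=g^k-A^*\tilde y^k,\quad e^k=(U-A)^*b^k,$$
and $a^k=(\hat z^k-u^k)/\tau\in\partial\Phi(u^k)$. For a comparison point $u=(x,y)$ we put
$$z_u=u-\tau\mathcal Bu,\qquad \Gamma_k=\langle a^k+\mathcal Bu,\,u^k-u\rangle,\qquad \beta_k=2\tau\langle e^k,v^k-x\rangle .$$
We set $r_0=\beta_0=0$. Note that $u$ solves (2) if and only if $u=\operatorname{prox}_{\tau\Phi}(z_u)$.

**Lemma 3.1.** *For every $u$ and $k\ge1$,*
$$
\begin{aligned}
&\|z^{k+1}-z_u\|^2+\beta_k+\tfrac{11}{16}r_k^2+2\tau\Gamma_k\\
&\quad\le\|\hat z^k-z_u\|^2+\beta_{k-1}+\tfrac14r_{k-1}^2+\tfrac{\lambda^2}{16}\Delta_k^2+4\tau^2\|\xi^k\|^2-2\tau\langle\xi^k,x^k-x\rangle .
\end{aligned}\tag{13}
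$$
*If $u^*=(x^*,y^*)$ solves (2), $z^*=z_{u^*}$ and $x=x^*$, then*
$$|\beta_k|\le\tfrac3{16}r_k^2+\tfrac1{16}\|z^{k+1}-z^*\|^2. \tag{14}$$

*Proof.* Put $f^k=(e^k-e^{k-1}+\xi^k,\,0)$. Since $w^k-\tilde y^k=b^k-b^{k-1}$, the linear system is equivalent to $u^k-t^k=\tau(a^k+\mathcal Bt^k+f^k)$. Hence
$$z^{k+1}=t^k+\tau a^k=u^k-\tau(\mathcal Bt^k+f^k). \tag{15}$$
We have $\hat z^k-z^{k+1}=u^k-t^k$ and $z^{k+1}-z_u=t^k-u+\tau(a^k+\mathcal Bu)$. Expanding the square and using $\langle\mathcal B(t^k-u),t^k-u\rangle=0$, we find
$$\|\hat z^k-z_u\|^2=\|z^{k+1}-z_u\|^2+r_k^2+2\tau\Gamma_k+2\tau\langle f^k,t^k-u\rangle .$$
The last term splits as
$$-2\tau\langle f^k,t^k-u\rangle=\beta_{k-1}-\beta_k+2\tau\langle e^{k-1},v^k-v^{k-1}\rangle+2\tau\langle\xi^k,x^k-v^k\rangle-2\tau\langle\xi^k,x^k-x\rangle,$$
where the term with $e^{k-1}$ is absent for $k=1$.

By (15), $t^k=z^{k+1}-(I-\operatorname{prox}_{\tau\Phi})\hat z^k$. As $I-\operatorname{prox}_{\tau\Phi}$ is nonexpansive,
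$$\|t^k-\operatorname{prox}_{\tau\Phi}(z^{k+1})\|\le\|z^{k+1}-\hat z^k\|=r_k. \tag{16}$$
Since $\|\hat z^k-z^k\|=\lambda\Delta_k$, this gives $\|t^k-t^{k-1}\|\le r_k+\lambda\Delta_k+r_{k-1}$. By (12) we have $2\tau\|e^{k-1}\|\le r_{k-1}/8$. Young's inequality now yields
$$2\tau\langle e^{k-1},v^k-v^{k-1}\rangle\le\tfrac14r_{k-1}^2+\tfrac1{16}r_k^2+\tfrac{\lambda^2}{16}\Delta_k^2,\qquad 2\tau\langle\xi^k,x^k-v^k\rangle\le4\tau^2\|\xi^k\|^2+\tfrac14r_k^2 .$$
This proves (13).

Finally, (16) and $u^*=\operatorname{prox}_{\tau\Phi}(z^*)$ give $\|v^k-x^*\|\le r_k+\|z^{k+1}-z^*\|$. Thus $|\beta_k|\le\frac18r_k(r_k+\|z^{k+1}-z^*\|)$, which implies (14). ∎

### 3.2 Convergence to a True Solution

**Theorem 3.2.** *Suppose that (2) has a solution. Assume (10), (12), $\lambda\in(0,\frac12]$ and $\tau\sigma\le\sqrt\lambda/8$. Then $u^k$ converges almost surely to a solution of (2).*

*If, in addition, $G$ and $F^*$ are $\gamma$-strongly convex and $\tau\|A\|\le1$, then, with an absolute constant $c>0$,*
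$$\mathbb E\|u^k-u^*\|^2\le6\big(1-c\min\{\lambda,\tau\gamma\}\big)^{k-1}\|z^1-z^*\|^2 .$$

*Proof.* Take a solution $u^*$ as the comparison point. Then $\Gamma_k\ge0$ by monotonicity of $\partial\Phi$. Define
$$\mathcal E_k=(1-\lambda)\|z^k-z^*\|^2+\|\bar z^k-z^*\|^2+\beta_{k-1}+\tfrac12r_{k-1}^2 .$$
By (14),
$$\mathcal E_k\ge\tfrac7{16}\|z^k-z^*\|^2+\|\bar z^k-z^*\|^2. \tag{17}$$
Let $\mathbb E_k$ denote expectation conditional on the first $k-1$ iterations. These iterations determine $u^k$, $\tilde y^k$ and $\bar y^k$, so $\mathbb E_k\xi^k=0$. Nonexpansiveness gives $\|y^k-\bar y^k\|\le\Delta_k$, and hence
$$4\tau^2\,\mathbb E_k\|\xi^k\|^2\le\tfrac\lambda8(\Delta_k^2+r_{k-1}^2). \tag{18}$$
Moreover,
$$
\begin{aligned}
\mathbb E_k\|\bar z^{k+1}-z^*\|^2&=\lambda\,\mathbb E_k\|z^{k+1}-z^*\|^2+(1-\lambda)\|\bar z^k-z^*\|^2,\\
\|\hat z^k-z^*\|^2&=(1-\lambda)\|z^k-z^*\|^2+\lambda\|\bar z^k-z^*\|^2-\lambda(1-\lambda)\Delta_k^2 .
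\end{aligned}
$$
We combine these relations with (13) and use $\lambda\le\frac12$. The result is
$$\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k-\tfrac\lambda4\Delta_k^2-\tfrac3{16}\big(r_{k-1}^2+\mathbb E_kr_k^2\big)-2\tau\Gamma_k. \tag{19}$$

Thus $\mathcal E_k$ is a nonnegative supermartingale and converges almost surely. By (17), $z^k$ is almost surely bounded. By (18) and (19), the series $\sum_k\mathbb E(\Delta_k^2+r_k^2+\|\xi^k\|^2)$ converges. So $\Delta_k$, $r_k$ and $f^k$ tend to zero almost surely.

It follows that $\mathcal E_k-(2-\lambda)\|z^k-z^*\|^2\to0$, and hence $\|z^k-z^*\|$ converges almost surely. Using a countable dense set of solutions, we see that this holds for all solutions on one event of probability one.

On this event, let $z^\infty$ be a cluster point of $z^k$ and put $u^\infty=\operatorname{prox}_{\tau\Phi}(z^\infty)$. Passing to the limit in (15) gives $z^\infty=z_{u^\infty}$. Hence $u^\infty$ solves (2). Therefore $\|z^k-z^\infty\|$ converges, and its limit is zero. This shows $u^k\to u^\infty$.

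In the strongly convex case we have $\Gamma_k\ge\gamma\|u^k-u^*\|^2$. From (15) and $\tau\|\mathcal B\|\le1$ we get
$$\|z^k-z^*\|\le2\|u^k-u^*\|+3r_k+r_{k-1}+\Delta_k+\tau\|\xi^k\| .$$
Square this, apply $\mathbb E_k$, and use (14) and (18). With an absolute constant $C$,
$$\mathcal E_k\le C\big(\|u^k-u^*\|^2+\mathbb E_kr_k^2+r_{k-1}^2+\Delta_k^2\big).$$
Now (19) gives $\mathbb E_k\mathcal E_{k+1}\le(1-c\min\{\lambda,\tau\gamma\})\mathcal E_k$. The claim follows from $\mathcal E_1\le2\|z^1-z^*\|^2$ and $\|u^k-u^*\|^2\le\|\hat z^k-z^*\|^2\le3\mathcal E_k$. ∎

The variant $\lambda=0$ avoids the exact adjoint altogether. Let $F$ be $R$-Lipschitz, and choose a center $x^0$ and a radius $D>0$. The *rescaled problem* has the data
$$G(x^0+D\,\cdot),\qquad F(Ax^0+\cdot/R),\qquad DRA,\qquad DRU,\qquad DRZ_k .$$
Its objective is $P(x^0+D\,\cdot)$, and its data term is $1$-Lipschitz.

**Theorem 3.3.** *Assume (10). Let $F$ be $R$-Lipschitz, let $x^*$ minimize $P$, and let $L\ge\max\{\sigma,\|A\|,\|A-U\|\}$ be positive. Run $K$ iterations of (11) on the rescaled problem with $\lambda=0$, $z^1=0$ and $\tau=1/(16DRL\sqrt K)$. Then $x^{\mathrm{av}}=x^0+\frac DK\sum_{k=1}^Kx^k$ satisfies*
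$$\mathbb EP(x^{\mathrm{av}})-P(x^*)\le\frac{16LR}{\sqrt K}\Big(\frac{\|x^*-x^0\|^2}D+2D\Big).$$

*Proof.* By the rescaling we may assume $x^0=0$ and $D=R=1$. Then $\operatorname{dom}F^*$ lies in the unit ball. Since $F$ is finite, there is $y^*$ such that $(x^*,y^*)$ solves (2).

Take $u=(x^*,y)$ with $y\in\operatorname{dom}F^*$. As $\mathcal B$ is skew and $\tau\|\mathcal B\|\le1$, we have $\|z_u\|^2\le2\|x^*\|^2+2$ and $\|z_u-z^*\|^2\le8$. Then (14) gives
$$|\beta_K|\le\tfrac3{16}r_K^2+\tfrac18\|z^{K+1}-z_u\|^2+1.$$
Summing (13), we obtain
$$\tfrac7{16}\sum_{k<K}r_k^2+2\tau\sum_{k=1}^K\Gamma_k\le2\|x^*\|^2+3+\sum_{k=1}^K\big(4\tau^2\|\xi^k\|^2-2\tau\langle\xi^k,x^k-x^*\rangle\big). \tag{20}$$
The right-hand side does not depend on $y$.

The subgradient inequality and the Fenchel-Young inequality show that
$$\Gamma_k\ge\Phi(u^k)-\Phi(u)+\langle\mathcal Bu,u^k\rangle\ge G(x^k)+\langle Ax^k,y\rangle-F^*(y)-P(x^*).$$
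By convexity of $G$, it follows that $\sup_y\sum_k\Gamma_k\ge K\big(P(x^{\mathrm{av}})-P(x^*)\big)$.

We take the supremum over $y$ in (20) and then the expectation. The inner products have mean zero, and
$$4\tau^2\,\mathbb E\|\xi^k\|^2\le8\tau^2\sigma^2(1+\mathbb Er_{k-1}^2)\le\frac{1+\mathbb Er_{k-1}^2}{32K}.$$
The terms $\mathbb Er_{k-1}^2$ are absorbed by the left-hand side. We are left with
$$2\tau K\big(\mathbb EP(x^{\mathrm{av}})-P(x^*)\big)\le2\|x^*\|^2+4,$$
and $2\tau K=\sqrt K/(8L)$. ∎

A standard restart argument gives the counterpart of (3).

**Corollary 3.4.** *In the situation of Theorem 3.3, let $G$ be $\gamma$-strongly convex with known minimizer. For every $K\ge1$, restarts with at most $K$ iterations in total produce $x$ with $\mathbb E\|x-x^*\|^2\le CL^2R^2/(\gamma^2K)$, where $C$ is absolute.*

*Proof.* Put $D_\nu=2^{-\nu}LR/\gamma$, and let $x_{(0)}$ minimize $G$. Since $-A^*y^*\in\partial G(x^*)$, strong convexity gives $\|x_{(0)}-x^*\|\le\|A^*y^*\|/\gamma\le D_0$.

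Obtain $x_{(\nu+1)}$ from Theorem 3.3 with center $x_{(\nu)}$, radius $D_\nu$ and $K_\nu=384^2\,4^\nu$ iterations. If $\mathbb E\|x_{(\nu)}-x^*\|^2\le D_\nu^2$, then strong convexity of $P$ yields
$$\mathbb E\|x_{(\nu+1)}-x^*\|^2\le\frac2\gamma\cdot\frac{48LRD_\nu}{\sqrt{K_\nu}}=D_{\nu+1}^2 .$$
The first $\nu$ stages take at most $C4^\nu$ iterations. We return the last point $x_{(\nu)}$ that fits into the budget. ∎

### 3.3 Choice of Parameters

In Setting (P) we use the estimate (4) and take $U=0$. By Theorem 1.3(a) and $\|A\|^2\le CpN$, we may choose $L=CN$. Each iteration then needs three calls, apart from updates of the anchor.

For Theorem 3.2 we take $\lambda=1/N$ and $\tau=1/(16L\sqrt N)$. By Proposition 2.5, the first anchor costs $CN$ calls, and its updates cost $C$ calls per iteration in expectation. This proves Theorem 1.3(b).

Each rescaling needs one more call, for $Ax^0$. Theorem 3.3 with $x^0=0$ and Corollary 3.4 therefore prove Theorem 1.3(c).

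Parameters of the same order work for $U=V$ if a solver for the mismatched system is available. Under the assumptions of Proposition 2.3, and in particular for Example 2.4, the results of this section hold with $U=0$ and $L^2=C\kappa N(N+p\log N)$.

**Example 3.5.** For total variation regularization, the operator in (1) is the pair $(A,\nabla)$, and $\nabla^*$ is known exactly. The map $(y,y')\mapsto Zy+\nabla^*y'$ satisfies (10) with the same $\sigma$. Theorem 3.2 thus applies to least squares with a total variation penalty. It needs neither the Huber smoothing nor the quadratic penalty used in [16].

## 4 Optimality

We now allow any measurable randomized algorithm. It knows $V$, $F$ and $G$, has unlimited memory, and evaluates $A$ at $K$ adaptively chosen images. We begin with a lemma on linear measurements.

**Lemma 4.1.** *Let $\eta$ be uniformly distributed on $[-1,1]^n$. Let $\hat\eta$ be computed from at most $n/2$ adaptively chosen linear functionals of $\eta$ and from randomness independent of $\eta$. Then $\mathbb E\|\eta-\hat\eta\|^2\ge n/3200$.*

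*Proof.* Extend the procedure arbitrarily to all observations, and first apply it to a standard Gaussian vector $\eta$. Conditional on the observations and the independent randomness, $\eta$ is a standard Gaussian on an affine subspace of dimension at least $n/2$. This follows by conditioning on one functional at a time. Hence
$$\mathbb E e^{-t\|\eta-\hat\eta\|^2}\le(1+2t)^{-n/4}\qquad(t>0).$$
With $t=400$, the event $\|\eta-\hat\eta\|^2\le n/1600$ has probability at most $(e/801)^{n/4}$.

The uniform density on the cube is at most $(\pi e/2)^{n/2}$ times the Gaussian density. For uniform $\eta$, the event therefore has probability at most
$$\Big(\frac{\pi^2e^3}{4\cdot801}\Big)^{n/4}<16^{-n/4}\le\frac12 .$$
The claim follows. ∎

**Theorem 4.2.** *Assume (P) with $N\ge70$, and let $1\le K\le N/6$. Put $E_K=\min\{\sqrt{pN},\,N/\sqrt K\}$, and let $y_0$ be the positive constant sinogram of norm one. In the worst case over $\frac12V\le A\le V$, every algorithm has the following errors, with an absolute constant $c>0$.*

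*(i) Its root mean square error in estimating $A^*y_0$ is at least $cE_K$.*

*(ii) For some $R$-Lipschitz $F$ and $\gamma$-strongly convex $G$, its root mean square distance to the minimizer of $P$ is at least $cRE_K/\gamma$.*

*(iii) For some $R$-Lipschitz $F$ and some $G$ whose domain is the ball of radius $D$, its expected objective error is at least $cDRE_K$.*

*Proof.* We construct a random projector and bound the average error from below.

Let $q=\min\{p,\lfloor N/(6K)\rfloor\}\ge1$. Form $\nu=\lfloor p/q\rfloor$ disjoint groups of $q$ views, so that $\nu q\ge p/2$. Let $\eta^1,\dots,\eta^\nu$ be independent and uniform on $[-1,1]^J$. For a view $\theta$ in group $a$ put
$$A_{(\theta,l),j}=\tfrac14(3+\eta^a_j)\,V_{(\theta,l),j},$$
and put $A=\frac34V$ on the remaining views. Then $\frac12V\le A\le V$.

The interpolation weights of each pixel sum to one in each view. Hence
$$\zeta:=(A-\tfrac34V)^*y_0=\frac q{4\sqrt m}\sum_{a=1}^\nu\eta^a .$$
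Using $n=N^2$, $m\le3pN$ and $q\ge\min\{p,N/(12K)\}$, we obtain
$$M^2:=\mathbb E\|\zeta\|^2=\frac{q^2\nu n}{48m}\ge\frac{qN}{288}\ge\frac{E_K^2}{3456}.$$

Let $\mathcal T$ consist of the random seed of the algorithm and all its queries and answers. One evaluation of $A$ reveals at most $3qN$ linear functionals of each $\eta^a$. In total, at most $3qNK\le n/2$ functionals of each $\eta^a$ are revealed. Lemma 4.1 thus applies to the estimate $\mathbb E[\eta^a\mid\mathcal T]$, with the other groups counted as independent randomness.

The vectors $\eta^a$ remain independent given $\mathcal T$. Indeed, given the past, the next query is fixed, and its answer consists of separate functions of the individual $\eta^a$. Conditioning on such an answer preserves a product distribution. The conditional variances therefore add, and
$$\mathbb E\big\|\zeta-\mathbb E[\zeta\mid\mathcal T]\big\|^2\ge\frac{q^2\nu}{16m}\cdot\frac n{3200}=\alpha M^2,\qquad\alpha=\frac3{3200}. \tag{21}$$
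This proves (i).

Next take $F=R\langle y_0,\cdot\rangle$ and $G=G_0-\frac34R\langle V^*y_0,\cdot\rangle$. Neither function depends on $A$, and $P=G_0+R\langle\zeta,\cdot\rangle$. For $G_0=\frac\gamma2\|\cdot\|^2$ the minimizer is $-R\zeta/\gamma$, so (21) gives (ii).

For (iii), let $G_0$ be the indicator function of the ball of radius $D$. We may assume that the output $x$ lies in this ball. It is $\mathcal T$-measurable, so (21) implies
$$\mathbb E\big(P(x)-\min P\big)\ge DR\Big(\mathbb E\|\zeta\|-\mathbb E\big\|\mathbb E[\zeta\mid\mathcal T]\big\|\Big)\ge DR\big(\mathbb E\|\zeta\|-\sqrt{1-\alpha}\,M\big).$$
The coordinates of $\zeta$ are independent and identically distributed, with $\mathbb E\zeta_j^4\le3(\mathbb E\zeta_j^2)^2$. Thus $\mathbb E\|\zeta\|^4\le(1+2/n)M^4$. Hölder's inequality gives
$$\mathbb E\|\zeta\|\ge M^3\big(\mathbb E\|\zeta\|^4\big)^{-1/2}\ge(1-1/n)M.$$
Since $n\ge4900>4/\alpha$, the average error is at least $DRM(\alpha/2-1/n)\ge\alpha DRM/4$. ∎

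For $K\ge N/p$ we have $E_K=N/\sqrt K$. After decreasing $c$, this proves Theorem 1.3(d). Part (i) shows in addition that averaging $K$ independent copies of (4) is an order-optimal way to apply the adjoint in this range. A restriction $K=O(N)$ is necessary, because the $CN$ probes of Proposition 2.5 determine every entry of $A$.

## 5 Conclusion

For a local tomographic projector and an interpolating backprojector, the bias caused by an adjoint mismatch can be removed with the given routines. The vector $A^*y$ is the diagonal of a matrix that can be applied by one projection and one backprojection. In parallel-beam geometry, a zero-sum detector filter bounds the normalized variance of its stochastic estimate by a constant times the ratio of unknowns to measurements. The corrected Douglas-Rachford method converges to a true saddle point without strong convexity. For Lipschitz data terms, its averaged variant has the optimal worst-case error when $N\ge70$ and $N/p\le K\le N/6$.

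The analysis assumes exact arithmetic and a scan geometry shared by both routines. We have not optimized the constants or tested the method numerically. It remains open whether the logarithmic factor is necessary for fan-beam and cone-beam scans.
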